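# Monorating: The Price of Never Rewarding a Loss in LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate rating systems such as Polyrating make human evaluation cheaper by letting a vote on one task inform the ratings on others. They also lose a basic property of classical ratings: a model can now climb a leaderboard by losing on purpose. We determine what it costs to rule out such sandbagging. In every linear Bradley–Terry model with Gaussian priors, any sandbagging-proof system, however nonlinear or adaptive, is matched by an explicit system, Monorating, that uses a constant factor more votes. The best achievable accuracy is therefore given by a quadratic program with sign constraints. These constraints cost nothing for nested tasks, but can have an exponential cost for overlapping ones. With $t$ binary prompt attributes, Polyrating learns the task ratings from $\mathrm{poly}(t)$ votes. Every sandbagging-proof system needs $2^{t-o(t)}$ votes, and with $e^{o(t)}$ votes it does asymptotically no better than a rating that ignores tasks. We compute the exact learning curve between these extremes. We also show that in every accurate system with a subexponential budget, any model can take first place on almost any combination of attributes by playing slightly worse.

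## 1 Introduction

Leaderboards built from pairwise votes are a standard way to compare large language models (LLMs) (Chiang et al., 2024). Users increasingly want a leaderboard for their own kind of prompt, and there are far too many kinds to collect separate votes for each.

**Multivariate Ratings.** Polyrating (Dekoninck et al., 2025) addresses this by writing a rating as a base value plus task modifiers and bias terms, fitted jointly under Gaussian priors. A rare task, such as coding in Chinese, can then be rated from its common components. Prompt-dependent and low-rank leaderboards rest on the same idea (Frick et al., 2025; Avelar Menendez et al., 2026; Li et al., 2026).

**Limitations of Multivariate Ratings.** Sharing votes in this way creates negative weights. Take two models, additive modifiers for Chinese and for code, weak priors, and equally many votes on the four resulting prompt types. Near a tie, the fitted difference in base rating is, to first order,
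$$\tfrac14\,\big(3y_{\text{neither}}+y_{\text{Chinese}}+y_{\text{code}}-y_{\text{both}}\big),$$
where each $y$ is an observed log-odds. A provider thus raises its base rating, by which the Polyrating leaderboard is sorted, by answering Chinese coding questions badly. The univariate Bradley–Terry rating offers no such reward. Is this a defect of one estimator, or is it the source of the savings?

**This Work: Monorating.** We answer this question for all rating systems at once. We construct Monorating, a system in which a loss never helps, and prove that it is optimal up to a constant factor in the number of votes. The factor depends only on the prior spread of the log-odds. It is below $3.4$ when their standard deviation is at most 400 rating points, for any number of models, tasks and features. This gives an explicit formula for the price of never rewarding a loss.

**Main Contributions.**

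- A finite-sample characterization of the accuracy available to sandbagging-proof systems (§3).
- A threshold for removing a length bias without rewarding losses (§4.1).
- A proof that the requirement is always free exactly for nested tasks, and that in general its cost is governed by the cost of clustering the prompts (§4.2).
- An exponential separation with an exact learning curve, and an attack that succeeds against every cheap and accurate system (§4.3).

## 2 Rating Systems

**Preference Data.** There are $k\ge2$ models and a finite set $\mathcal G$ of games. A game $g$ specifies a prompt type, two models $a_g\neq b_g$, and any answer features in use. We measure ratings in log-odds, so one unit is 400 Polyrating points. Following Bradley and Terry (1952), $a_g$ wins a vote with probability
$$p_g=\psi(\eta_g),\qquad \psi(\eta)=\frac1{1+e^{-\eta}},\qquad \eta_g=x_g\cdot\theta,\qquad\theta\sim\mathcal N(0,I_d).$$
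The vectors $x_g$ are known and absorb the prior covariance. This covers base ratings, task modifiers, shared bias coefficients and priors that link model versions. For each target $\tau$ in a finite set, the true leaderboard is $R(\tau)=L_\tau\theta\in\mathbb R^k$, with $L_\tau$ known.

**Rating System.** Each game has a pool of potential votes $Y_{g,1},Y_{g,2},\dots$. Given $\theta$, they are independent Bernoulli$(p_g)$ variables. A rating system reads unread votes one at a time, choosing each from its past observations and a random seed. It stops almost surely and publishes $\hat R(\tau)$ for every $\tau$. It has *allocation* $n=(n_g)$ if it reads at most $n_g<\infty$ votes from game $g$ in expectation. All probabilities and expectations include the prior. Fitting a fixed dataset and adaptive matchmaking are both special cases.

**Accuracy.** Only rating differences matter, so we center with $\Pi=I-\mathbf 1\mathbf 1^\top/k$ and define
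$$\mathcal E_\tau=\mathbb E\big[\Pi(\hat R(\tau)-R(\tau))(\hat R(\tau)-R(\tau))^\top\Pi\big],\qquad \operatorname{risk}(\tau)=\frac{\operatorname{tr}\mathcal E_\tau}{k-1}.$$
We consider only systems with finite risk.

## 3 Monorating

### 3.1 Design Goal: Never Reward a Loss

We use a strong form of this goal for constructions and a weak form for lower bounds.

**Monotonicity.** A system is *monotone* if, for a fixed seed, turning wins of model $i$ into losses in the pools never increases any difference $\hat R_i(\tau)-\hat R_j(\tau)$, provided both runs stop.

**Sandbagging-Proofness.** Model $i$ *sandbags* by lowering its log-odds in each of its games by a fixed nonnegative amount, which may depend on the game. A system is *sandbagging-proof* if this never increases
$$\mathbb P\big(\text{the system stops and }\hat R_i(\tau)-\hat R_j(\tau)>c\big)$$
for any $i,j,\tau$ and $c$. This only guards against providers who do not know $\theta$. Coupling the votes shows that monotone systems are sandbagging-proof.

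### 3.2 Monorating

**Streaks.** To play a *streak* on a game, read its votes until both outcomes have appeared. If the streak opens with exactly $\ell$ wins of $a_g$, its score is $H_\ell=1+\frac12+\dots+\frac1\ell$. If it opens with exactly $\ell$ losses, its score is $-H_\ell$. The score is monotone in the votes and exactly unbiased for $\eta_g$. It combines two copies of the classical inverse-sampling estimator of $\log p$ (DeGroot, 1959; van Opheusden et al., 2020).

**Ratings.** Let $s=\max_g|x_g|$ be the largest prior standard deviation of a log-odds. Given an allocation $n$, put $\lambda_g=n_g/(1+2e^{s^2/2})$. Monorating plays a Poisson$(\lambda_g)$ number of streaks on each game, each on its own infinite part of the pool, fixed in advance. Let $Z_g$ be their total score divided by $\lambda_g$. It publishes
$$\hat R(\tau)=\sum_g v_{\tau,g}Z_g,\qquad v_{\tau,g}\in C_g:=\{v\in\mathbb R^k:\ v(b_g)\le v(j)\le v(a_g)\text{ for all }j\}.$$
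Games with $n_g=0$ have $v_{\tau,g}=0$ and are omitted from all sums.

**Optimization Objective.** The *influence vectors* $v_{\tau,g}$ are chosen before any vote is seen. Their quality is measured by
$$\mathcal M_\tau(v,n)=\Pi\Big(BB^\top+4\sum_g\frac{v_{\tau,g}v_{\tau,g}^\top}{n_g}\Big)\Pi,\qquad B=\sum_gv_{\tau,g}x_g^\top-L_\tau .$$
Minimizing its trace over the cones $C_g$ is a convex quadratic program.

**Theorem 1 (Optimality of Monorating).** *Let $\kappa=\frac14(1+2e^{s^2/2})(2.15+s^2)$.*

*(a) For every sandbagging-proof system with allocation $n$, there are $v_{\tau,g}\in C_g$ such that $\mathcal E_\tau\succeq\mathcal M_\tau(v,n)$ for all $\tau$.*

*(b) For all $v_{\tau,g}\in C_g$, Monorating with allocation $\kappa n$ is monotone and satisfies $\mathcal E_\tau\preceq\mathcal M_\tau(v,n)$ for all $\tau$.*

*Both parts remain true if the incentive properties and the cones are dropped.*

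Thus a single Monorating instance matches any given sandbagging-proof system on all targets and all rating differences simultaneously. We have $\kappa<3.4$ for $s\le1$. All theorems are proved in Appendix B.

## 4 Evaluation of the Price

We now solve the program for bias terms (§4.1), for arbitrary task families (§4.2), and for leaderboards with many attributes (§4.3).

### 4.1 Bias Removal

Suppose the answers of model $i$ have log-length $\ell_i\pm\frac12$, in suitable units. For each pair $a<b$ and each $\zeta\in\{-1,0,1\}$, there is a game with log-odds
$$R_a-R_b+\alpha(\ell_a-\ell_b+\zeta).$$
The prior on $(R,\alpha)$ is nondegenerate, and the target is the bias-free rating $R$. Let $\Lambda=\max_i\ell_i-\min_i\ell_i$.

**Theorem 2 (Bias Threshold).** *Let $k\ge3$. If $\Lambda\le k-3$, monotone systems achieve arbitrarily small risk. If $\Lambda>k-1$, the risk of sandbagging-proof systems is bounded away from zero, whatever the number of votes.*

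Without the incentive requirement, $R$ is identified up to a shift for every $\Lambda$. With it, a large arena can still correct for length, but a comparison of a few models with very different verbosity cannot.

### 4.2 Sample Efficiency

**Task Model.** Let $\mathcal Z$ be a finite set of prompt types, which are also the targets. Model $i$ has rating $R_i(z)=\phi(z)\cdot\theta_i$, where the $\theta_i$ are independent standard Gaussian vectors. Any two models can meet on any $z$, with log-odds equal to their rating difference. Suppose a system may spend $n(z)$ expected votes on type $z$, divided among pairs as it likes. Set $m(z)=n(z)/(2(k-1))$ and
$$J_\tau(w)=\Big|\phi(\tau)-\sum_zw(z)\phi(z)\Big|^2+\sum_z\frac{w(z)^2}{m(z)},$$
where $w(z)=0$ whenever $m(z)=0$. Define $V(m,\tau)=\min_wJ_\tau(w)$ and $V_+(m,\tau)=\min_{w\ge0}J_\tau(w)$.

**Theorem 3 (Price Formula).** *Every sandbagging-proof system has $\operatorname{risk}(\tau)\ge V_+(m,\tau)$. With $\kappa$ times as many votes, Monorating has $\operatorname{risk}(\tau)\le V_+(m,\tau)$ for all $\tau$. The same holds for unrestricted systems with $V$ in place of $V_+$. Writing $\Delta=u\cdot\phi$ and $x_+=\max(x,0)$,*
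$$V=\max_{u\neq0}\frac{\Delta(\tau)^2}{|u|^2+\sum_zm(z)\Delta(z)^2},\qquad V_+=\max_{u\neq0}\frac{\Delta(\tau)_+^2}{|u|^2+\sum_zm(z)\Delta(z)_+^2}.\tag{1}$$

The formulas differ only in a positive part. Consider the hypothesis that a model's rating differs from its current value by the function $\Delta$. Votes on prompts with $\Delta<0$ no longer count as evidence, because the provider could produce that evidence itself. The lower bound holds even if providers cannot see who their opponent is.

**Nested and Overlapping Tasks.** In Polyrating, a family $\mathcal T$ of tasks $T\subset\mathcal Z$ gives the features
$$\phi(z)=\big(\sigma_0,\ (\sigma_T\mathbf 1_T(z))_{T\in\mathcal T}\big),$$
with positive prior standard deviations $\sigma_0,\sigma_T$. We identify prompt types that lie in exactly the same tasks. Call $\mathcal T$ *nested* if any two tasks are disjoint or one contains the other.

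**Theorem 4 (When Sharing Is Free).**

*(a) If $\mathcal T$ is nested, then $V_+=V$ for all prior variances, allocations and targets.*

*(b) If $\mathcal T$ is not nested, these can be chosen so that $V$ is arbitrarily small while $V_+\ge\frac12$.*

*(c) For every $\mathcal T$, if $\tau$ lies in $j$ tasks, then*
$$V_+(m,\tau)\ge\frac1{D+m(\tau)},\qquad D=\frac{(j-1)^2}{\sigma_0^2}+\sum_T\frac1{\sigma_T^2}.$$

Part (a) covers a single new task and any taxonomy of topics. Part (c) says that all votes on other prompt types, even infinitely many, are worth only a bounded number of votes on $\tau$. In contrast, the additive model of §1 has $V\to0$ without any votes on $\tau$.

**Arbitrary Task Families.** Let $\mu$ be the distribution of user prompts, and consider the average risk over $\tau\sim\mu$. Assume $\sigma_0=1$ and $\sum_T\sigma_T^2\le1$, so that $\kappa<25$. Define
$$\operatorname{dist}(z,\tau)=\sum_T\sigma_T^2\,|\mathbf 1_T(z)-\mathbf 1_T(\tau)|.$$
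Let $K(r)$ be the least number of centers in $\mathcal Z$ such that the $\mu$-average distance to the nearest center is at most $r$. Let $n_+(\varepsilon)$ and $n_0(\varepsilon)$ be the infimal expected numbers of votes that give average risk at most $\varepsilon$, with and without sandbagging-proofness.

**Theorem 5 (Clustering Governs the Cost).** *For every task family and every $\mu$,*
$$2\big(K(4\sqrt\varepsilon)-1\big)\le\frac{n_+(\varepsilon)}{k-1}\le\frac{4\kappa\,K(\varepsilon/2)}{\varepsilon},\qquad\text{whereas}\qquad\frac{n_0(\varepsilon)}{k-1}\le\frac{2\kappa(|\mathcal T|+1)}{\varepsilon}.$$

An unrestricted system pays for the number of tasks. A sandbagging-proof system pays for the number of substantially different *combinations* of tasks.

### 4.3 Multivariate Leaderboards

**Setup.** Let $\mathcal Z=\{-1,1\}^t$ record $t$ binary attributes, let $\mu$ be uniform, and let $q(z,\tau)=z\cdot\tau/t$. Suppose
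$$\phi(z)\cdot\phi(\tau)=\xi(q(z,\tau)),\qquad\xi(q)=\sum_{p=0}^P\xi_pq^p,$$
with $P\ge1$ and all $\xi_p>0$ fixed. This is a Polyrating model in the main cases of interest. Giving each of the $2t$ tasks $\{z_j=\pm1\}$ a modifier of variance $\sigma^2/t$ yields $\xi(q)=\sigma_0^2+\sigma^2\frac{1+q}2$. Modifiers for intersections of $p$ such tasks, indexed by ordered tuples, add a multiple of $(\frac{1+q}2)^p$.

Define
$$I(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho),\qquad\Phi(\rho)=\min_\nu\sum_{p=0}^P\xi_p\Big(1-\int q^p\,d\nu(q)\Big)^2,$$
where $\nu$ ranges over finite nonnegative measures on $[-\rho,\rho]$.

**Theorem 6 (Exact Learning Curve).** *Let $t\to\infty$, and let $N$ be the total budget of expected votes.*

*(a) For fixed $k$, one can collect $N=t^{O(1)}$ votes on which Polyrating's maximum a posteriori (MAP) estimate has average risk tending to zero.*

*(b) Suppose $N/k\to\infty$ and $\frac1t\log(N/k)\to I(\rho)$ with $0\le\rho<1$. The optimal average risk of sandbagging-proof systems converges to $\Phi(\rho)$, and Monorating attains this limit. For $P=1$,*
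$$\Phi(\rho)=\frac{\xi_0\xi_1(1-\rho)^2}{\xi_0+\xi_1\rho^2}.$$

*(c) Fix $0<\gamma<1$. Require sandbagging-proofness only for the averages $|A|^{-1}\sum_{\tau\in A}\hat R(\tau)$ over sets with $\mu(A)\ge1-\gamma$. If $N/k\le e^{o(t)}$, the average risk is still at least $\Phi(0)-o(1)$.*

**Discussion.** The value $\Phi(0)=\xi_1+\dots+\xi_P$ is the limiting risk of publishing each model's exact overall rating for every task. With a subexponential budget, a sandbagging-proof system therefore gains nothing from modeling tasks. By (c), this is so even if it protects only ratings averaged over 99% of all prompts. Moreover, $\Phi(\rho)>0$ for every $\rho<1$. Vanishing risk thus takes $2^{t-o(t)}$ votes per model, the same exponential order as fitting a separate univariate rating to every prompt type.

**Winning by Losing.** One might accept a small incentive to lose in exchange for a cheap leaderboard. The incentive cannot be kept small.

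**Theorem 7 (A Universal Attack).** *Fix $k$ and a model $i$. Consider any sequence of rating systems with $e^{o(t)}$ expected votes and average risk tending to zero. There are $\delta_t\to\infty$ and $\rho_t>0$ with $\delta_t\rho_t\to0$ such that the following holds. Draw $\tau\sim\mu$, and let model $i$ lower its rating on each prompt type $z$ by*
$$\delta_t\big(\rho_t-q(z,\tau)\big)_+.$$
*With probability $1-o(1)$, model $i$ is ranked first on $\tau$, and its rating is lowered by at most $2\delta_t\rho_t$ in every game that the system reads.*

## 5 Related Work

**Monotonicity of Ratings.** Noothigattu et al. (2020) and Fageot et al. (2024, 2026) prove monotonicity for likelihood-based scores. Bareilles et al. (2025) study its failure in preference-based alignment. Closest to our work, Fageot et al. (2025) show that Bradley–Terry models with embeddings need not be monotone, and give sufficient conditions based on diffusion priors. Theorem 4(a) is in the same spirit. These works ask whether particular estimators satisfy an axiom. To our knowledge, the optimal accuracy over all systems that satisfy it has not been determined before.

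**Manipulation.** Singh et al. (2025) study selective disclosure on leaderboards, Fleisig et al. (2026) study their vulnerability to manipulation, and Raman et al. (2026) model competition across categories. Strategyproof regression (Chen et al., 2018) considers agents who want the fit to be close to their own labels. Our providers want a high rating and can only perform worse.

**Statistical Tools.** Theorem 1(a) is a sign-constrained version of the van Trees inequality (Gill and Levit, 1995), with sequential scores as in Wolfowitz (1947). Donoho (1994) proves near-optimality of affine estimators under Gaussian noise, without incentive constraints. The program $V_+$ is a form of positive kriging (Barnes and Johnson, 1984). Our contribution is that it governs all sandbagging-proof procedures on binary votes.

**Exponential Lower Bounds.** Tan et al. (2022) show that trees which average within leaves cannot exploit additivity. Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that linear extrapolation amplifies small misspecification unless the sample is exponentially large. Theorems 6 and 7 use the same geometry. Here the honest model is correctly specified, deviations are one-sided, and we obtain the exact limiting risk.

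## 6 Limitations

Theorem 1 determines the number of votes only up to $\kappa$, which grows quickly for wide priors. Monorating is monotone for any data, but its accuracy guarantee assumes the model and prior of §2. It also needs repeated independent votes on a game. Appendix A removes this need for bounded ratings, at the cost of a dimension-dependent term.

Theorem 6(c) shows that some profitable deviation exists, not that it is large. Approximate protection of broad averages may therefore be cheap. Finally, §4.3 is asymptotic in $t$, and we have not measured these incentives on a deployed leaderboard.

## 7 Conclusion

We characterized how accurate a rating system can be if it never rewards a loss, and gave a system that attains this accuracy with a constant factor more votes. Sharing votes across nested tasks survives the requirement. The savings from composing many overlapping tasks do not, whatever estimator is used.

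## Reproducibility Statement

The paper contains no experiments. All proofs are in the appendices.

## References

- A. R. Avelar Menendez, Y. Liu, X. Dai. Prompt-dependent ranking of large language models with uncertainty quantification. arXiv:2603.03336, 2026.
- G. Bareilles et al. On monotonicity in AI alignment. Preprint, 2025.
- R. Barnes, T. Johnson. Positive kriging. *Geostatistics for Natural Resources Characterization*, 1984.
- R. Bradley, M. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.
- Y. Chen, C. Podimata, A. Procaccia, N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
- W.-L. Chiang et al. Chatbot Arena: An open platform for evaluating LLMs by human preference. *ICML*, 2024.
- M. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.
- J. Dekoninck, M. Baader, M. Vechev. Polyrating: A cost-effective and bias-aware rating system for LLM evaluation. *ICLR*, 2025.
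- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- J. Fageot, S. Farhadkhani, L.-N. Hoang, O. Villemaud. Generalized Bradley–Terry models for score estimation from paired comparisons. *AAAI*, 2024.
- J. Fageot, P. Blanchard, G. Bareilles, L.-N. Hoang. Generalizing while preserving monotonicity in comparison-based preference learning models. Preprint, 2025.
- J. Fageot et al. The benefits of diversity: Combining comparisons and ratings for efficient scoring. arXiv:2602.08033, 2026.
- E. Fleisig, J. Baumann, D. Hadfield-Menell, D. Hovy. Leaderboard hacking: Preference-based model evaluations are vulnerable to manipulation. arXiv:2611.14769, 2026.
- E. Frick et al. Prompt-to-leaderboard. Preprint, 2025.
- R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
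- N. Johnson, C. Rogers. The moment problem for unimodal distributions. *Ann. Math. Statist.*, 1951.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. Li, D. Simchi-Levi, W. W. Sun. Low rank for rank. arXiv:2605.29395, 2026.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- R. Noothigattu, D. Peters, A. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.
- B. van Opheusden, L. Acerbi, W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Comput. Biol.*, 2020.
- N. Raman, F. Fang, Y. Chen. Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780, 2026.
- S. Singh et al. The leaderboard illusion. Preprint, 2025.
- Y. S. Tan, A. Agarwal, B. Yu. A cautionary tale on fitting decision trees to data from additive models. *AISTATS*, 2022.
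- J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

## A An Alternative for Fixed Datasets

In the task model, Monorating needs only one thing from each pair of models: a monotone estimate of $w\cdot\eta$ for given weights $w\ge0$. Such an estimate also exists with a single vote per game.

Let $\mathcal V$ be an $r$-dimensional space of log-odds vectors, and let $\mathcal H=\{\eta\in\mathcal V:|\eta|_\infty\le b\}$. Define
$$A(y)=\min_{\eta'\in\mathcal H}a(\eta';y),\qquad a(\eta';y)=\sum_gw_g\Big(\log\psi(\eta'_g)+\frac{y_g}{\psi(\eta'_g)}-1\Big).$$

**Proposition 1.** *The function $F(y)=A(y)-A(\mathbf 1-y)$ is nondecreasing in each vote. For every $\eta\in\mathcal H$ and independent $Y_g\sim\mathrm{Bernoulli}(\psi(\eta_g))$,*
$$\mathbb E\,(F(Y)-w\cdot\eta)^2\le C_b\big(|w|_2^2+r^2|w|_\infty^2\big),$$
*where $C_b$ depends only on $b$.*

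*Proof.* A minimum of nondecreasing functions is nondecreasing, which gives the first claim. Write $p=\psi(\eta)$ and $p'=\psi(\eta')$. Then $\mathbb E\,a(\eta;Y)=w\cdot\log p$, and
$$a(\eta';Y)-a(\eta;Y)=\sum_gw_g\Big(\frac{p_g}{p'_g}-1-\log\frac{p_g}{p_g'}\Big)+\sum_gw_g(Y_g-p_g)(e^{-\eta'_g}-e^{-\eta_g}).$$
On $\mathcal H$, the first bracket is at least $c(\eta'_g-\eta_g)^2$ for some $c=c(b)>0$.

We use the contraction inequality with an offset (Meir and Zhang, 2003). For independent uniform signs $\epsilon_g$, any function $G$, and $l_g$-Lipschitz functions $f_g$, it states
$$\mathbb E\sup_u\Big[G(u)+\sum_g\epsilon_gf_g(u_g)\Big]\le\mathbb E\sup_u\Big[G(u)+\sum_g\epsilon_gl_gu_g\Big].$$
Symmetrize with an independent copy of $Y$, and apply this with $u=\eta'-\eta$ to obtain
$$0\le w\cdot\log p-\mathbb EA(Y)\le\mathbb E\sup_{u\in\mathcal V}\sum_gw_g\big(e^b\epsilon_gu_g-cu_g^2\big)\le\frac{e^{2b}}{4c}\,r|w|_\infty.$$
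For the last step, the supremum equals $e^{2b}/(4c)$ times the squared norm of the projection of $(\sqrt{w_g}\epsilon_g)_g$ onto a fixed space of dimension at most $r$.

The same bound holds for $A(\mathbf 1-Y)$ and $w\cdot\log(1-p)$. Since $\eta=\log p-\log(1-p)$, this bounds the bias of $F$. Changing $y_g$ changes $F$ by at most $2(1+e^b)w_g$, so the Efron–Stein inequality bounds the variance. ∎

## B Proofs

### B.1 Optimality of Monorating

We need three lemmas. Fix a system with allocation $n$. Its *transcript* consists of the seed and the votes it reads. Let $N_g$ be the number of votes read from game $g$, and let $S_g$ be the sum of $Y-p_g$ over those votes.

**Lemma 1 (Scores).** *The variables $S_g$ and the coordinates of $\theta$ are centered and pairwise orthogonal, and $\mathbb ES_g^2\le n_g/4$. Every square-integrable function $F$ of the transcript satisfies $\mathbb E[F\theta]=\sum_g\mathbb E[FS_g]\,x_g$.*

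*Proof.* Put $\theta$ and the seed in the initial $\sigma$-field. The partial sums defining the $S_g$ are then martingales started at zero. Each step changes only one of them, by an increment of conditional variance at most $\frac14$. Since $\mathbb EN_g\le n_g$, they converge in $L^2$, and the first claims follow.

Given a finite transcript, the posterior density of $\theta$ is proportional to $e^{-|\theta|^2/2}$ times the likelihood of the votes read. The gradient of its logarithm is $U=-\theta+\sum_gS_gx_g$. The density and its gradient have Gaussian decay, so $\mathbb E[U\mid\text{transcript}]=0$. Hence $\mathbb E[FU]=0$. ∎

**Lemma 2 (Small Deviations).** *Let $h\in\mathbb R^{\mathcal G}$ and $S=\sum_gh_gS_g$, and let $F$ be a square-integrable function of the transcript. Suppose that for all $\varepsilon>0$ and all $c$, replacing $\eta$ by $\eta+\varepsilon h$ does not increase the probability of stopping with $F>c$. Then $\mathbb E[FS]\le0$.*

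*Proof.* On runs that stop, the likelihood ratio $W$ of the modified law satisfies
$$\log W=\varepsilon S-Q,\qquad0\le Q\le\frac{\varepsilon^2}8\sum_gN_gh_g^2,$$
by Taylor's theorem and $0\le\psi'\le\frac14$. We have $W-1-\log W\ge0$, $\mathbb EW\le1$ and $\mathbb ES=0$. Therefore $\mathbb E|W-1-\log W|\le\mathbb EQ=O(\varepsilon^2)$, and so $\mathbb E|W-1-\varepsilon S|=O(\varepsilon^2)$.

The hypothesis says that $\mathbb E[\mathbf 1_{F>c}(W-1)]\le0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\mathbb E[\mathbf 1_{F>c}S]\le0$. Now integrate over $c$, using $F=\int(\mathbf 1_{F>c}-\mathbf 1_{c<0})\,dc$ and $\mathbb ES=0$. Fubini's theorem applies because $\mathbb E|FS|<\infty$. ∎

**Lemma 3 (Streaks).** *A streak with log-odds $\eta$ reads $1+2\cosh\eta$ votes in expectation. Its score $X$ is nondecreasing in the votes, and $\mathbb EX=\eta$ and $\mathbb EX^2\le\eta^2+2.15$.*

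*Proof.* Let $p=\psi(\eta)$ and $\bar p=1-p$. Conditioning on the first vote gives expected length $1+p/\bar p+\bar p/p$.

Let $\ell$ and $\ell'$ count the leading wins and the leading losses, so that one of them is zero. Then $X=H_\ell-H_{\ell'}$ with $H_0=0$, which is monotone. Since $\mathbb P(\ell\ge j)=p^j$,
$$\mathbb EH_\ell=\sum_{j\ge1}\frac{p^j}j=-\log\bar p,\qquad\mathbb EH_\ell^2=\sum_{j\ge1}\Big(\frac{2H_{j-1}}j+\frac1{j^2}\Big)p^j=\log^2\bar p+\operatorname{Li}_2(p).$$
The same formulas hold for $\ell'$ with $p$ and $\bar p$ exchanged, so $\mathbb EX=\eta$. Euler's identity $\operatorname{Li}_2(p)+\operatorname{Li}_2(\bar p)=\pi^2/6-\log p\log\bar p$ gives
$$\mathbb EX^2=\eta^2+\pi^2/6+\log p\log\bar p.$$
Finally, $-\log p\le\bar p/\sqrt p$ and its counterpart for $\bar p$ give $\log p\log\bar p\le\sqrt{p\bar p}\le\frac12$. ∎

**Proof of Theorem 1.** (a) Replace $\hat R$ by $\Pi\hat R$ and define
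$$v_{\tau,g}=\mathbb E[\hat R(\tau)S_g].\tag{2}$$
Lowering $\eta_g$ is sandbagging by $a_g$. Lemma 2 with $F=\hat R_{a_g}(\tau)-\hat R_j(\tau)$ therefore gives $v_{\tau,g}(a_g)\ge v_{\tau,g}(j)$. Raising $\eta_g$ is sandbagging by $b_g$, which gives $v_{\tau,g}(b_g)\le v_{\tau,g}(j)$. Thus $v_{\tau,g}\in C_g$.

Take $y\perp\mathbf 1$ and put $X=y\cdot(\hat R(\tau)-L_\tau\theta)$. By Lemma 1, $\mathbb E[X\theta]=B^\top y$ and $\mathbb E[XS_g]=y\cdot v_{\tau,g}$. Bessel's inequality for the orthogonal family of Lemma 1 yields
$$\mathbb EX^2\ge|B^\top y|^2+4\sum_g\frac{(y\cdot v_{\tau,g})^2}{n_g}.$$
This is the claimed matrix inequality. It holds for the vectors (2) without any incentive assumption.

(b) Run Monorating with $\lambda_g=\kappa n_g/(1+2e^{s^2/2})$. Since $\mathbb E\cosh\eta_g\le e^{s^2/2}$, Lemma 3 shows that it has allocation $\kappa n$. Given $\theta$, the $Z_g$ are independent compound Poisson variables with mean $\eta_g$ and variance at most $(\eta_g^2+2.15)/\lambda_g$. The prior mean of this bound is at most $4/n_g$. The conditional mean of the error is $B\theta$, so $\mathcal E_\tau\preceq\mathcal M_\tau(v,n)$.

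Turning wins of model $i$ into losses can only decrease $Z_g$ when $i=a_g$, and can only increase it when $i=b_g$. By the definition of $C_g$, neither change increases $\hat R_i(\tau)-\hat R_j(\tau)$. ∎

### B.2 Bias Removal

Below, $e_i$ is the $i$-th unit vector of $\mathbb R^k$.

**Proof of Theorem 2.** Suppose sandbagging-proof systems have risk tending to zero. The prior is nondegenerate, so Theorem 1(a) gives centered vectors $v_g\in C_g$ with
$$\sum_gv_g(e_{a_g}-e_{b_g})^\top\to\Pi,\qquad\sum_gv_g(\ell_{a_g}-\ell_{b_g}+\zeta_g)\to0.$$
Taking the trace of the first limit gives $\sum_g(v_g(a_g)-v_g(b_g))\to k-1$. Applying the first limit to the vector $\ell$ and subtracting it from the second gives $\sum_gv_g\zeta_g\to-\Pi\ell$. Since $|v_g(i)-v_g(j)|\le v_g(a_g)-v_g(b_g)$ and $|\zeta_g|\le1$, we get $|\ell_i-\ell_j|\le k-1$ for all $i,j$.

Conversely, let $\Lambda\le k-3$, and shift the lengths so that $|\ell_i|\le\Lambda/2$. For $a<b$, let $\ell^{ab}$ be $\ell$ with entries $a$ and $b$ set to zero. Give the games with $\zeta=0$ no influence, and put
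$$v_{(a,b,\zeta)}=\frac12\bigg(\frac{e_a-e_b}k-\frac{\zeta\,\ell^{ab}}{\binom{k-1}2}\bigg),\qquad\zeta=\pm1.$$
These vectors lie in their cones because $\Lambda\le(k-1)(k-2)/k$. We have $\sum_{a<b}(e_a-e_b)(e_a-e_b)^\top=k\Pi$ and $\sum_{a<b}\ell^{ab}=\binom{k-1}2\ell$. Hence
$$\sum_gv_g\eta_g=\Pi(R+\alpha\ell)-\alpha\ell,$$
which differs from $R$ by a multiple of $\mathbf 1$. So $\Pi B=0$, and by Theorem 1(b) the risk tends to zero as all $n_g\to\infty$. ∎

### B.3 Sample Efficiency

**Proof of Theorem 3.** For any system, take the vectors (2) and set
$$c_g=v_{\tau,g}(a_g)-v_{\tau,g}(b_g),\qquad w_\tau(z)=\frac1{k-1}\sum_{g\text{ on }z}c_g.$$
Let $z_g$ be the prompt type of $g$. The block of $\Pi B$ belonging to feature $r$ is
$$B_r=\sum_g\phi_r(z_g)\,v_{\tau,g}(e_{a_g}-e_{b_g})^\top-\phi_r(\tau)\Pi.$$
Its Frobenius inner product with $\Pi$ is $(k-1)\big(\sum_zw_\tau(z)\phi_r(z)-\phi_r(\tau)\big)$, and $\|\Pi\|_F^2=k-1$. By Cauchy–Schwarz, $\|\Pi B\|_F^2/(k-1)$ is at least the first term of $J_\tau(w_\tau)$. Also $|v_{\tau,g}|^2\ge c_g^2/2$, and
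$$\sum_{g\text{ on }z}\frac{c_g^2}{n_g}\ge\frac{(k-1)^2w_\tau(z)^2}{n(z)}.$$
Taking traces in Theorem 1(a) now shows, for every system, that
$$\operatorname{risk}(\tau)\ge J_\tau(w_\tau).\tag{3}$$

Suppose the system is sandbagging-proof. Let $S_{i,z}$ be the sum of $\pm S_g$ over the games of $i$ on $z$, with sign $+$ when $i=a_g$. Let $i$ lower its rating on $z$ equally against all opponents. Lemma 2, averaged over $j$, gives $\mathbb E[\hat R_i(\tau)S_{i,z}]\ge0$ for centered $\hat R$. Summing over $i$ gives $w_\tau(z)\ge0$. This proves the lower bound.

For the upper bound, divide $n(z)$ equally among the pairs and take $v_{\tau,g}=w(z_g)(e_{a_g}-e_{b_g})/k$. This lies in $C_g$ when $w\ge0$. Substitution gives $\operatorname{tr}\mathcal M_\tau/(k-1)=J_\tau(w)$, so Theorem 1(b) applies.

It remains to prove (1). For $w\ge0$ and any $u$, the inequalities $|y|^2\ge2u\cdot y-|u|^2$ and $w^2/m-2w\Delta\ge-m\Delta_+^2$ give
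$$J_\tau(w)\ge2\Delta(\tau)-|u|^2-\sum_zm(z)\Delta(z)_+^2.$$
At the maximizer of the right side, $u=\phi(\tau)-\sum_zm(z)\Delta(z)_+\phi(z)$. Both inequalities are then equalities for $w=m\Delta_+$. Optimizing over positive multiples of $u$ gives the formula for $V_+$. The same argument without positive parts gives the formula for $V$, which equals $\phi(\tau)^\top\big(I+\sum_zm(z)\phi(z)\phi(z)^\top\big)^{-1}\phi(\tau)$. ∎

**Proof of Theorem 4.** (a) Arrange the tasks by inclusion in a tree, below a root that carries the base rating. Given $u$, let $h(T)$ be the sum of $\sigma_{T'}u_{T'}$ over $T$ and its ancestors $T'$, including the root. Then $\Delta(z)$ is the value of $h$ at the lowest node containing $z$, and
$$|u|^2=\frac{h(\text{root})^2}{\sigma_0^2}+\sum_T\frac{(h(T)-h(\text{parent of }T))^2}{\sigma_T^2}.$$
Every function $h$ on the tree arises from some $u$. Replacing $h$ by $h_+$ replaces $\Delta$ by $\Delta_+$ and does not increase $|u|$. Hence $V\ge V_+$ by (1). The reverse inequality holds by definition.

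(b) There are tasks $T,T'$ and prompt types $\tau\in T\setminus T'$, $z_1\in T'\setminus T$ and $z_2\in T\cap T'$. Set $\sigma_T=\sigma_{T'}=1$ and let all other variances tend to zero. Let $m$ be supported on $\{z_1,z_2\}$, with both values tending to infinity. The weights $w(z_2)=1$ and $w(z_1)=-1$ show that $V\to0$. The function $\Delta=\mathbf 1_T-\mathbf 1_{T'}$ has $|u|^2=2$, equals $1$ at $\tau$, and is nonpositive at $z_1$ and $z_2$. So $V_+\ge\frac12$.

(c) Use $\Delta(z)=1-\#\{T:\mathbf 1_T(z)\ne\mathbf 1_T(\tau)\}$ in (1). It has $|u|^2=D$, equals $1$ at $\tau$, and is nonpositive elsewhere. ∎

**Proof of Theorem 5.** Write $|m|=\sum_zm(z)$. For $m=|m|\mu$ and $\Sigma=\mathbb E_\mu\phi\phi^\top$,
$$\mathbb E_\mu V(m,\tau)=\operatorname{tr}\big(\Sigma(I+|m|\Sigma)^{-1}\big)\le\frac{\dim\phi}{|m|}.\tag{4}$$
With Theorem 3, this gives the bound on $n_0$.

For the upper bound on $n_+$, put $m=2/\varepsilon$ on each of $K(\varepsilon/2)$ optimal centers. Weight one on the center $z$ nearest to $\tau$ gives $J_\tau=\operatorname{dist}(z,\tau)+\varepsilon/2$, whose average is at most $\varepsilon$.

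For the lower bound, take a sandbagging-proof system with average risk at most $\varepsilon$. Let $r(\tau)$ be the largest $r\in[0,1]$ such that $m\{z:\operatorname{dist}(z,\tau)<r\}\le1$. The function $\Delta=r(\tau)-\operatorname{dist}(\cdot,\tau)$ has base coefficient in $[-1,1]$ and task coefficients $u_T=\pm\sigma_T$. So $|u|^2\le2$, and (1) gives $V_+\ge r(\tau)^2/3$. It follows that $\mathbb E_\mu r(\tau)\le\sqrt{3\varepsilon}$.

If $r(\tau)<1$, the closed ball of radius $r(\tau)$ around $\tau$ has $m$-mass greater than one. Scan these balls in order of increasing radius, keeping each ball that is disjoint from those already kept. At most $|m|$ balls are kept. Use their centers, or one arbitrary center if there are none. Every $\tau$ with $r(\tau)<1$ is within $2r(\tau)$ of a center. So is every other $\tau$, because the diameter is at most one. Thus $K(4\sqrt\varepsilon)\le1+|m|$, and the number of votes is $2(k-1)|m|$. ∎

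### B.4 Multivariate Leaderboards

The law of the ratings depends only on $\xi$. We may therefore take $\phi(z)=\bigoplus_p\sqrt{\xi_p}\,(z/\sqrt t)^{\otimes p}$. Projecting each block onto the unit vector $(\tau/\sqrt t)^{\otimes p}$ gives
$$J_\tau(w)\ge\sum_p\xi_p\Big(1-\sum_zw(z)q(z,\tau)^p\Big)^2+\sum_z\frac{w(z)^2}{m(z)}.\tag{5}$$
For $0<\rho'<1$, let $O_\tau=\{z:|q(z,\tau)|>\rho'\}$. For every $m$, the Chernoff bound gives
$$\mathbb E_\mu\,m(O_\tau)\le2|m|e^{-tI(\rho')}.\tag{6}$$

We also need a multivariate form of the mean–mode inequality of Johnson and Rogers (1951).

**Lemma 4 (MAP Estimates).** *The risk of the MAP estimate is at most $(d+1)^2$ times that of any estimate based on the same transcript.*

*Proof.* Condition on the transcript and move the posterior mode to the origin. The posterior density is $e^{-U}$ with $U$ convex, so $\theta\cdot\nabla U\ge0$. Let $X$ be a linear function of $\theta$, with posterior mean $\bar x$ and variance $\omega$. For every $c$, integration by parts gives
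$$0\le\mathbb E\big[(X-c)^2\,\theta\cdot\nabla U\big]=(d+2)\omega+d(\bar x-c)^2+2\bar x(\bar x-c).$$
Taking $\bar x-c=-\bar x/d$ yields $\bar x^2\le d(d+2)\omega$. Hence $\mathbb EX^2\le(d+1)^2\omega$, and no estimate of $X$ has posterior squared error below $\omega$. ∎

**Proof of Theorem 6.** (a) By Theorem 3 and (4), an unrestricted system has average risk $O(k\dim\phi/N)$. Apply Lemma 4 to its transcript, with $d=k\dim\phi=t^{O(1)}$.

(b) Let $C_0=1+\sqrt{\xi(1)/\xi_0}$. In the definition of $\Phi$, measures of mass greater than $C_0$ do worse than $\nu=0$. Rescaling the remaining measures from $[-1,1]$ to $[-\rho,\rho]$ shows that the minimum exists and that $\Phi$ is continuous.

*Lower bound.* Fix $\rho'\in(\rho,1)$, and let $w\ge0$ attain $V_+(m,\tau)$. Since $V_+\le\xi(1)$, Cauchy–Schwarz gives $\sum_{z\in O_\tau}w(z)\le\sqrt{\xi(1)\,m(O_\tau)}$. The remaining weights define a nonnegative measure on $[-\rho',\rho']$. By (5) and the triangle inequality,
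$$\sqrt{V_+(m,\tau)}\ge\sqrt{\Phi(\rho')}-\xi(1)\sqrt{m(O_\tau)}.$$
By (6), the last term has mean $o(1)$, uniformly over allocations with the given budget. Theorem 3 and Jensen's inequality show that the average risk is at least $\Phi(\rho')-o(1)$. Let $\rho'\downarrow\rho$.

*Upper bound.* Take $m$ uniform with $|m|=N/(2\kappa(k-1))$, so that the system of Theorem 3 respects the budget. If $\rho=0$, the weights $w=2^{-t}$ give $J_\tau\to\xi(1)-\xi_0=\Phi(0)$.

If $\rho>0$, take a finitely supported measure $\nu=\sum_j\nu_j\delta_{q_j}$ with all $|q_j|<\rho$. Such measures approach the value $\Phi(\rho)$. Let $w_j$ be the uniform distribution on the set of $z$ whose overlap with $\tau$ is a fixed attainable value within $1/t$ of $q_j$. This set has $2^te^{-tI(q_j)+o(t)}$ elements. Hence
$$\sum_z\frac{w_j(z)^2}{m(z)}=e^{t(I(q_j)-I(\rho))+o(t)}\to0.$$
The overlap of independent draws from $w_j$ and $w_l$ has mean $q_jq_l+o(1)$ and hypergeometric variance $O(1/t)$. So for $w=\sum_j\nu_jw_j$,
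$$J_\tau(w)\to\xi(1)-2\int\xi\,d\nu+\iint\xi(qq')\,d\nu\,d\nu=\sum_p\xi_p\Big(1-\int q^p\,d\nu\Big)^2.$$
By symmetry, $J_\tau(w)$ is the same for all $\tau$. This proves the upper bound.

For $P=1$, we minimize $\xi_0(1-y_0)^2+\xi_1(1-y_1)^2$ subject to $|y_1|\le\rho y_0$. The minimum lies on $y_1=\rho y_0$ and has the stated value.

(c) We may assume that the average risk is at most $\xi(1)$. Take the weights $w_\tau$ in (3). They are linear in $\hat R(\tau)$. The sign argument in the proof of Theorem 3, applied to the protected averages, therefore gives
$$\mathbb E_\mu[w_\tau(z)\mathbf 1_A(\tau)]\ge0\quad\text{for every }z\text{ and every }A\text{ with }\mu(A)\ge1-\gamma.$$
Put $\bar w(z)=\mathbb E_\mu w_\tau(z)\ge0$. Passing to complements, $\mathbb E_\mu[w_\tau(z)\mathbf 1_{A'}(\tau)]\le\bar w(z)$ whenever $\mu(A')\le\gamma$. For large $t$, the set $\{\tau:w_\tau(z)>0\}$ splits into at most $2/\gamma$ such sets. Hence $\mathbb E_\mu|w_\tau(z)|\le4\bar w(z)/\gamma$. The term $p=0$ in (5) gives $\sum_z\bar w(z)\le C_0$.

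For $p\ge1$ and any fixed $\rho'\in(0,1)$, splitting the sum at $O_\tau$ and using Cauchy–Schwarz now gives
$$\mathbb E_\mu\Big|\sum_zw_\tau(z)q(z,\tau)^p\Big|\le\frac{4C_0\rho'}\gamma+\sqrt{\xi(1)\,\mathbb E_\mu m(O_\tau)}.$$
The last term vanishes by (6). As $\rho'$ is arbitrary, the left side tends to zero. By (3) and (5), the average risk is at least $\sum_{p\ge1}\xi_p-o(1)$. ∎

**Proof of Theorem 7.** Let $N=e^{o(t)}$, with $N\ge1$, bound the expected number of votes. Set $\rho=\rho_t=\sqrt{2\log(Nt)/t}$, which tends to zero. For $\delta>0$, put $\Delta(z)=\delta(q(z,\tau)-\rho)$. Then $\Delta=u\cdot\phi$ with $|u|^2=\delta^2(\rho^2/\xi_0+1/\xi_1)$.

We compare three runs, in which model $i$ plays with different ratings:

- in the *honest* run, with $R_i$;
- in the *shifted* run, with $R_i+\Delta$, so that its parameter is $\theta_i+u$;
- in the *attacked* run, with $R_i+\min(\Delta,0)$, as in the theorem.

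Call an honest or shifted run *bad* if it reads a game with $|q(z,\tau)|>\rho$, or if its centered error at $\tau$ has norm greater than one. The error is measured against that run's own parameter. By Hoeffding's and Markov's inequalities, the honest run is bad with probability at most
$$\varepsilon_t=2Ne^{-t\rho^2/2}+(k-1)\,\mathbb E_\mu\operatorname{risk}(\tau)\to0,$$
where the probability includes the draw of $\tau$.

The shifted run has density $\exp(u\cdot\theta_i-|u|^2/2)$ with respect to the honest run, and this density has second moment $e^{|u|^2}$. So the shifted run stops almost surely, and by Cauchy–Schwarz it is bad with probability at most $(e^{|u|^2}\varepsilon_t)^{1/2}$. Choose $\delta=\delta_t\to\infty$ so slowly that this bound and $\delta\rho$ both tend to zero.

The shifted and attacked runs have the same log-odds wherever $q(z,\tau)\le\rho$. Couple them with the same $\theta$, the same seed, and the same votes on those games. If the shifted run is not bad, the two transcripts coincide. In that case, model $i$ lowers its rating by at most $2\delta\rho$ in every game read, and for all $j\ne i$,
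$$\hat R_i(\tau)-\hat R_j(\tau)\ge R_i(\tau)-R_j(\tau)+\delta(1-\rho)-2.$$
Each $R_i(\tau)-R_j(\tau)$ is $\mathcal N(0,2\xi(1))$, the number $k$ is fixed, and $\delta\to\infty$. So with probability $1-o(1)$, all these differences are positive. ∎
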